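# Joint Identification and Sensing at Fixed Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In identification (ID), the receiver only tests whether one particular message was sent. We study ID over a discrete memoryless channel with i.i.d. states and noiseless feedback, where the sender must also estimate the states with expected distortion at most $D$. We assume that the channel has positive Shannon capacity, that $D$ exceeds the least possible distortion $D_0$, and, for deterministic encoding, that some input of distortion at most $D$ has a random output.

For all error probabilities $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$, and under both the per-symbol and the average constraint, the optimal ID rate is the capacity-distortion function evaluated at $D_0+(D-D_0)/(1-\lambda_1-\lambda_2)$. For deterministic encoding, this function is the concave envelope of the formula stated by Labidi, Zhao, Deppe and Boche. This corrects their theorem and solves their open problem on average distortion.

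For randomized encoding, we also obtain the second-order behavior at every $D$ at which sensing reduces the capacity. If the optimal rate is below its unconstrained value, the remainder is only $O(\ln n)$, except at finitely many $D$. For deterministic encoding, we obtain such expansions apart from one range of $D$ under the per-symbol constraint, and with an equal-variance condition at the maximal rate.

## I. Introduction

Ahlswede and Dueck [1] introduced identification as an alternative to message transmission. The receiver holds a candidate message, unknown to the sender, and decides whether it is the message sent. With randomized encoding, the number of messages that can be identified over a discrete memoryless channel (DMC) is doubly exponential in the blocklength.

Noiseless feedback turns channel noise into common randomness. For a DMC $W$ of positive capacity, the ID capacity becomes $\max_x H(W(\cdot|x))$ with deterministic encoding and $\max_P H(PW)$ with randomized encoding [2]. Mross, Deppe and Jorswieck [3] recently derived second-order rates for this problem when the error of the second kind tends to zero. They name sensing as a direction for further work.

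In joint communication and sensing, the sender also uses the feedback to estimate the channel states [4]. Labidi, Zhao, Deppe and Boche [5] introduced the ID version of this problem. They stated deterministic and randomized capacity-distortion formulas under an expected per-symbol constraint. For deterministic codes under an average constraint, they gave a lower bound and left the converse open. Gholamian et al. [6] have since found the randomized capacity under an average constraint for vanishing errors, allowing an additional transmission message. The deterministic results of [7] concern codes in which every input letter meets the distortion bound. Bounds for noisy feedback appear in [8].

We return to the model of [5]. Under the assumptions (A1)–(A3) below, we prove three things.

1. We determine the optimal rate for every pair of positive error probabilities with sum below one. The strong converse fails exactly when sensing reduces the capacity.
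2. We show that the deterministic formula of [5] can be too small by an arbitrarily large factor, and we give the correct formula for both constraints.
3. We derive second-order expansions wherever sensing reduces the capacity. They cover every such case for randomized encoding. The restrictions for deterministic encoding are listed in Remark 8.

Several ideas come from earlier work. Hashing the feedback is due to [2], and a tag of logarithmic length is used in [3]. The counting step of our converse is in the spirit of [2], [9]. Giving up with a fixed probability to save expected cost is known from Gaussian transmission, where terms of order $\sqrt{n\ln n}$ also occur [10], [11]. Steering an information density by feedback appears in [12]. Our controller spreads each deviation over the remaining time, as Jasin's pricing rule does [13].

*Outline:* Section II describes the model and states the results for the per-symbol constraint. Section III proves them. Section IV treats average distortion, and Section V concludes.

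*Notation:* Logarithms are natural. $\mathcal P(\mathcal X)$ is the set of distributions on $\mathcal X$, and $PW$ is the output distribution induced by $P$. The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\varphi$. We write $x^+=\max(x,0)$. The letter $K$ denotes a positive constant that may change from line to line. Constants may depend on the channel, the distortion function, $D$, $\lambda_1$ and $\lambda_2$, but not on the blocklength or the code.

## II. System Models and Main Results

Let $W_S(y|x,s)$ be a memoryless channel with finite alphabets $\mathcal X,\mathcal S,\mathcal Y$. The states are i.i.d. with law $P_S$ and unknown to both terminals. The averaged channel is
$$W(y|x)=\sum_sP_S(s)W_S(y|x,s).$$
We delete outputs that no input can produce. A feedback strategy is a sequence of maps $f^t:\mathcal Y^{t-1}\to\mathcal X$, and it sends $X_t=f^t(Y^{t-1})$.

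**Definition 1.** An $(n,N,\lambda_1,\lambda_2)$ deterministic ID feedback code assigns to each $i\in\{1,\dots,N\}$ a feedback strategy of length $n$ and a set $\mathcal D_i\subseteq\mathcal Y^n$. A randomized code assigns a distribution on strategies instead. The output laws $P_i$ must satisfy
$$P_i(\mathcal D_i^c)\le\lambda_1,\qquad P_i(\mathcal D_j)\le\lambda_2\quad(j\ne i).$$

The decoding sets do not depend on the states, since the receiver does not observe them.

The sender forms estimates $\hat S_t$, which are judged by a function $d:\mathcal S\times\mathcal S\to[0,\infty)$. Given everything the sender knows, the law of $S_t$ is proportional to $P_S(s)W_S(Y_t|X_t,s)$. As in [4], [5], the best estimator therefore has expected distortion $\mathbb E\,d^\star(X_t)$, where
$$d^\star(x)=\sum_y\min_{\hat s}\sum_sP_S(s)W_S(y|x,s)\,d(s,\hat s).$$
We put $d^\star(P)=\sum_xP(x)d^\star(x)$ and $D_0=\min_xd^\star(x)$.

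**Definition 2.** Let $N^*$ be the largest size of an $(n,N,\lambda_1,\lambda_2)$ code with $\mathbb E[d(S_t,\hat S_t)\mid i]\le D$ for all $i$ and $t$. Put $\ell_n=\ln\ln N^*$. The ID capacity-distortion function is the infimum of $\liminf_n\ell_n/n$ over $\lambda_1=\lambda_2\in(0,\frac12)$. It is denoted $C^d_{ID}(D)$ for deterministic codes and $C^r_{ID}(D)$ for randomized codes.

Throughout, $\lambda_1,\lambda_2>0$ and $\varepsilon=\lambda_1+\lambda_2<1$. We make three assumptions.

- **(A1)** $W$ has positive Shannon capacity.
- **(A2)** $D>D_0$.
- **(A3)** For deterministic codes, some $x$ has $d^\star(x)\le D$ and $H(W(\cdot|x))>0$.

These exclude only degenerate cases. If (A1) fails, then $N^*\le1$. If $D<D_0$, there is no code. If $D=D_0$, the problem is that of the channel restricted to $\{x:d^\star(x)=D_0\}$, with no constraint. If (A3) fails, induction on $t$ shows that the message determines all inputs and outputs, so $N^*\le|\mathcal X|^n$.

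Define
$$c(x)=d^\star(x)-D_0,\qquad \Delta=D-D_0,\qquad b=\frac{\Delta}{1-\varepsilon}.$$
We call $c$ the cost and extend it linearly to distributions. For $u\ge0$ let
$$C^d(u)=\max_{P:\,c(P)\le u}\sum_xP(x)H(W(\cdot|x)),\qquad C^r(u)=\max_{P:\,c(P)\le u}H(PW).\tag{1}$$
We write $C$ for $C^d$ or $C^r$, according to the encoder. This function is concave, continuous and nondecreasing. Let $H^\star$ be its maximum, and let $b^\star$ be the least $u$ with $C(u)=H^\star$. Then $C$ is strictly increasing on $[0,b^\star]$.

**Theorem 3.** *Under (A1)–(A3), for deterministic and for randomized encoding,*
$$\ell_n=n\,C\!\left(\frac{D-D_0}{1-\lambda_1-\lambda_2}\right)+O(\sqrt{n\ln n}).$$

Letting $\varepsilon\to0$ gives the following.

**Corollary 4.** *Under (A1)–(A3),*
$$C^d_{ID}(D)=\max_{P:\,d^\star(P)\le D}\sum_xP(x)H(W(\cdot|x)),\qquad C^r_{ID}(D)=\max_{P:\,d^\star(P)\le D}H(PW).$$
*In each case, the strong converse fails if and only if $\Delta<b^\star$.*

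**Remark 5.** The randomized formula is that of [5]. The deterministic formula in [5] is $\max\{H(W(\cdot|x)):d^\star(x)\le D\}$. Its converse assumes that $d^\star(X_t)\le D$ along every path. The constraint defined in [5] only bounds an expectation, and feedback makes $X_t$ random even for a deterministic encoder.

For an example, let $S$ be Bernoulli($\pi$) with $0<\pi<\frac12$, and let $d$ be the Hamming distortion. The inputs $x=0,1$ give $Y=S\oplus x$, and the input $x=2$ gives an independent fair bit. Then $d^\star(0)=d^\star(1)=0$ and $d^\star(2)=\pi$. At $D=\pi/2$, the formula of [5] gives $H(S)$, whereas
$$C^d_{ID}(D)=\tfrac12\big(H(S)+\ln2\big).$$
The ratio is unbounded as $\pi\to0$.

We turn to the second-order terms. An *action* is an element of $\mathcal A$, where $\mathcal A=\mathcal P(\mathcal X)$ for randomized encoding and $\mathcal A$ is the set of point masses for deterministic encoding. For $Y\sim aW$, put
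$$h(a)=H(aW),\qquad v(a)=\operatorname{Var}[-\ln (aW)(Y)].$$
Let $s_-\ge s_+$ be the left and right derivatives of $C$ at $b$. Let $b_1$ be the largest $u\le b^\star$ such that $C$ is affine on $[0,u]$. For randomized encoding, strict concavity of entropy gives $b_1=0$.

**Theorem 6.** *Assume (A1)–(A3) and $b<b^\star$.*

*(a) If $b>b_1$ and $s_+=s_-$, then*
$$\ell_n=nC(b)+O(\ln n).$$

*(b) If $s_+<s_-$, which can happen only when $b=c(x)$ for some $x$, then*
$$\ell_n=nC(b)+\sigma_bz_b\sqrt n+o(\sqrt n).$$
*Here $\sigma_b^2=\min\{v(a):a\in\mathcal A,\ c(a)=b,\ h(a)=C(b)\}$, and $z_b<0$ is the unique solution of*
$$s_-\,\mathbb E(z_b-Z)^+=s_+\,\mathbb E(Z-z_b)^+.$$

*(c) If $b<b_1$, then $-O(\ln n)\le\ell_n-nC(b)\le O(\sqrt n)$.*

The number $z_b$ is an expectile of the normal law [14]. In the remaining range, sensing reduces the capacity, but the permitted errors restore the rate $H^\star$.

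**Theorem 7.** *Assume (A1)–(A3) and $\Delta<b^\star\le b$. Assume also that $v(a)$ has a single value $\sigma^2$ on $\{a\in\mathcal A:h(a)=H^\star\}$.*

*(a) If $b=b^\star$, then*
$$\ell_n=nH^\star-(\sigma+o(1))\sqrt{2\beta\,n\ln n},$$
*where $\beta=\frac12$ if $s_->0$ and $\beta=\frac14$ if $s_-=0$.*

*(b) If $b>b^\star$, then*
$$\ell_n=nH^\star+\sigma\,\Phi^{-1}(1-b^\star/b)\sqrt n+o(\sqrt n).$$

**Remark 8.** For randomized encoding, Theorem 6(c) never arises. The variance condition of Theorem 7 also holds automatically, because the output distribution of maximal entropy is unique. The two theorems therefore cover every $D$ with $0<\Delta<b^\star$. For deterministic encoding, Theorem 6(c) gives only bounds, and the variance condition is a restriction. It holds, for example, when a single letter has maximal entropy.

## III. Proof of the Main Results

### A. Auxiliary Results

**Lemma 9.** *Let $0<b\le b^\star$.*

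*(i) For small $|t|$, $C(b+t)\ge C(b)+\min(s_+t,s_-t)-Kt^2$.*

*(ii) $s_+=s_-$ unless $b=c(x)$ for some $x$.*

*(iii) $H^\star-C(u)\ge(b^\star-u)^2/K$ for $0\le u\le b^\star$.*

*Proof.* The function $C^d$ is piecewise linear, and its corners are among the points $(c(x),h(x))$. This gives all three claims for $C^d$.

For $C^r$, let $P_b$ attain $C(b)$. Some distribution of full support has cost at most $b$, and $-x\ln x$ has infinite slope at $0$. Hence $P_bW$ has full support, and $H(PW)$ is smooth near $P_b$.

Define $\bar C$ by replacing $H(PW)$ in (1) with its affine approximation at $P_b$. Concavity gives $\bar C\ge C$, and optimality of $P_b$ gives $\bar C(b)=C(b)$. The function $\bar C$ is piecewise linear, with corners only at values $c(x)$. For small $\eta>0$, it is thus affine on $[b-\eta,b]$ and on $[b,b+\eta]$. Move from $P_b$ along the segment towards a maximizer for $\bar C(b\pm\eta)$. Taylor's formula gives $C(b+t)\ge\bar C(b+t)-Kt^2$ for small $|t|$. So $C$ and $\bar C$ have the same one-sided derivatives at $b$, and (i) and (ii) follow.

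For (iii), let $Q^\star$ be the output distribution of maximal entropy. For $Q=PW$, first-order optimality and Pinsker's inequality give
$$H^\star-H(Q)\ge D(Q\|Q^\star)\ge\tfrac12\|Q-Q^\star\|_1^2 .$$
The function $Q\mapsto\min\{c(P):PW=Q\}$ is the value of a linear program, so it is Lipschitz on its domain. Its value at $Q^\star$ is $b^\star$. Thus $c(P)\le u$ implies $b^\star-u\le K\|PW-Q^\star\|_1$. ∎

Let $U$ be the inverse of $C$ on $[0,b^\star]$. For $b<b^\star$ we have $s_+>0$, and we put
$$\psi(z)=\max(z/s_+,\,z/s_-).$$
This function is convex, Lipschitz and positively homogeneous. It is the inverse of $t\mapsto\min(s_+t,s_-t)$. Inverting Lemma 9(i) gives a $\delta_0>0$ such that
$$U(C(b)+z)\le b+\psi(z)+Kz^2\qquad(|z|\le2\delta_0).\tag{2}$$

Next, let $a$ be a possibly random action and let $Y\sim aW$. Put $I=-\ln(aW)(Y)$ and $\xi=I-\mathbb EI$. We have $I\ge0$, $\mathbb EI\le\ln|\mathcal Y|$ and $\mathbb Ee^{I/2}\le|\mathcal Y|^{1/2}$. Hence $\mathbb Ee^{|\xi|/2}\le|\mathcal Y|$. Every moment of $\xi$ is therefore uniformly bounded. Moreover, $\Lambda(\eta)=\ln\mathbb Ee^{\eta\xi}$ has uniformly bounded second and third derivatives on $|\eta|\le\frac14$. On this interval, for a constant $K_0$,
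$$\Lambda(\eta)=\tfrac12\eta^2\operatorname{Var}\xi+O(|\eta|^3),\qquad\Lambda'(\eta)=\eta\operatorname{Var}\xi+O(\eta^2),\qquad\Lambda(\eta)\le K_0\eta^2.\tag{3}$$
For $k$ independent variables of this kind, Chernoff's bound gives
$$\Pr\Big\{\Big|\sum_{t\le k}\xi_t\Big|>x\sqrt k\Big\}\le2e^{-x^2/(4K_0)}\qquad(0\le x\le K_0\sqrt k/2).\tag{4}$$

### B. Direct Proof of Theorem 3

A *plan* of length $m$ consists of a random seed $\Omega$, independent of the channel, and actions $a_t=a_t(\Omega,Y^{t-1})\in\mathcal A$. The input $X_t$ is drawn from $a_t$. The self-information of the plan is
$$\imath=-\ln P(Y^m|\Omega)=-\sum_{t=1}^m\ln(a_tW)(Y_t).$$
The plan *attains* $L$ if
$$\mathbb Ec(a_t)\le\Delta\quad\text{for all }t,\qquad\Pr\{\imath\ge L\}\ge1-\varepsilon+1/m.\tag{5}$$
To *idle* means to send a fixed letter of cost zero. The next lemma turns a plan into a code that needs no seed.

**Lemma 10.** *There is a constant $K$ such that the following holds for large $n$ and $m=n-\lceil K\ln n\rceil$. If a plan of length $m$ attains $L\ge5\ln n$, then $\ell_n\ge L-5\ln n$.*

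*Proof.*

*1) Common randomness generation.* Condition (5) involves $m+1$ expectations over $\Omega$. By Carathéodory's theorem, we may assume that $\Omega$ takes at most $m+2$ values.

By (A1)–(A3), there is an action of cost at most $\Delta$ whose output is not constant. The sender first uses it $O(\ln n)$ times, so that each outcome of this preamble has probability at most $n^{-3}$. Greedily assign to the seed values $\omega$ disjoint sets of preamble outcomes, with probabilities in $[P_\Omega(\omega)-n^{-3},P_\Omega(\omega)]$. On the set assigned to $\omega$, the sender runs the plan with seed $\omega$. On unassigned outcomes, it idles for $m$ steps. The expected cost of each step is at most $\Delta$.

Let $\mathbf y$ be the whole output so far. Its law $P$ does not depend on the message, and its atoms are at most $n^{-3}$. Let $\mathcal T$ be the set of $\mathbf y$ for which the plan was run and $\imath\ge L$. Then $P(\mathbf y)\le e^{-L}$ on $\mathcal T$, and
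$$P(\mathcal T^c)\le\varepsilon-1/m+(m+2)n^{-3}\le\varepsilon-1/(2n).$$
Choose an inclusion-maximal set $\mathcal T_2\subseteq\mathcal T^c$ with $P(\mathcal T_2)\le\lambda_2-3n^{-2}$, and put $\mathcal T_1=\mathcal T^c\setminus\mathcal T_2$. Either $\mathcal T_1$ is empty or $P(\mathcal T_2)>\lambda_2-4n^{-2}$. In both cases $P(\mathcal T_1)\le\lambda_1-n^{-2}$ for large $n$.

*2) Coding scheme.* At rates below capacity, the maximal transmission error of a DMC can be made exponentially small in the blocklength [15]. By (A1), there is thus a transmission code for $W$ with $n^2$ words, length $O(\ln n)$ and maximal error at most $n^{-2}$.

Reserve $J$ slots of this length, where $J>2\max_xc(x)/\Delta$ is a fixed integer. Partition the preamble outcomes into $J$ classes of probability at most $2/J$, one for each slot.

Each message $i$ has a coloring $F_i:\mathcal T\to\{1,\dots,n^2\}$. If $\mathbf y\in\mathcal T$, the sender transmits $F_i(\mathbf y)$ in the slot selected by the preamble. At all other remaining times, it idles. For each message, the expected cost of each of these steps is at most $2\max_xc(x)/J\le\Delta$.

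The receiver accepts $j$ if $\mathbf y\in\mathcal T_2$, or if $\mathbf y\in\mathcal T$ and the decoded color is $F_j(\mathbf y)$.

*3) Error analysis.* The error of the first kind is at most $P(\mathcal T_1)+n^{-2}\le\lambda_1$. The error of the second kind is at most
$$P(\mathcal T_2)+n^{-2}+P\{\mathbf y\in\mathcal T:F_i(\mathbf y)=F_j(\mathbf y)\}.$$
Choose all colors independently and uniformly. The last term has mean at most $n^{-2}$, and $\sum_{\mathbf y\in\mathcal T}P(\mathbf y)^2\le e^{-L}$. By Hoeffding's inequality, it exceeds $2n^{-2}$ with probability at most $\exp(-2n^{-4}e^L)$. A union bound over pairs gives a code with $N=\lfloor\exp(n^{-4}e^L)\rfloor$. ∎

It remains to construct plans. Since $C(b)>0$, the condition $L\ge5\ln n$ will always hold. Replacing $m$ by $n$ changes each expansion by $O(\ln n)$.

A *step at level $u$* uses a maximizer $P_u$ in (1). For randomized encoding, the action is $P_u$. For deterministic encoding, a fresh part of the seed draws a letter from $P_u$, and the action is that letter. In both cases the expected cost is at most $u$, and $\imath$ increases by $C(u)+\xi$, where $\xi$ is centered and satisfies (3).

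Put
$$q=1-\varepsilon+2/m,\qquad b_m=\Delta/q=b-O(1/m).$$
Unless stated otherwise, the seed makes the plan *active* with probability $q$, and the plan idles otherwise. To obtain (5), it then suffices to check two conditions, given that the plan is active:

- every step has expected cost at most $b_m$;
- $\Pr\{\imath<L\}\le1/m$.

For Theorem 3, let the active plan take $m$ steps at level $b_m$. Since $C$ is Lipschitz near $b$, (4) shows that it attains $mC(b)-K\sqrt{m\ln m}$. ∎

### C. Converse Proof of Theorem 3

**Lemma 11.** *For large $n$, every $(n,N,\lambda_1,\lambda_2)$ code with $\ln N\ge n^2$ has a message $i$ such that*
$$P_i\{-\ln P_i(Y^n)\ge\ln\ln N-3\ln n\}\ge1-\varepsilon-1/n.$$

*Proof.* Suppose not. Put $L=\ln\ln N-3\ln n$ and $J=\lceil ne^L\rceil$. For each $i$, the set $\{y^n:P_i(y^n)>e^{-L}\}$ has fewer than $e^L$ elements and probability above $\varepsilon+1/n$. Restrict $P_i$ to this set and round its values down to multiples of $1/J$. The resulting measure $\nu_i\le P_i$ has mass above $\varepsilon$.

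If $\nu_i=\nu_j$ with $i\ne j$, this mass is at most $P_i(\mathcal D_i^c)+P_j(\mathcal D_i)\le\varepsilon$. So the $\nu_i$ are distinct, and $N\le(|\mathcal Y|^n+1)^J$. Since $J\le2n^{-2}\ln N$, we get $\ln N\le Kn^{-1}\ln N$, which is false for large $n$. ∎

The following setting is used in all converse proofs. Take an optimal code. By the direct part, Lemma 11 applies, and we fix the message it provides. Let $a_t\in\mathcal A$ be the conditional law of $X_t$ given $Y^{t-1}$. Then $Y_t$ has conditional law $a_tW$. Put
$$\xi_t=-\ln(a_tW)(Y_t)-h(a_t),\qquad M_t=\sum_{k\le t}\xi_k,\qquad\Gamma=\sum_{t\le n}c(a_t).$$
The process $M_t$ is a martingale with $\mathbb EM_n^2=O(n)$, and
$$\imath:=-\ln P_i(Y^n)=\sum_th(a_t)+M_n .$$

For any $L\le\ell_n-4\ln n$, let $A=\{\imath\ge L\}$ and $p=\Pr(A)$. Then
$$p\ge1-\varepsilon-1/n,\qquad\mathbb E\Gamma\le n\Delta+1\le pnb+O(1).\tag{6}$$
The spare $\ln n$ and the spare $+1$ are for Section IV.

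For $s\in[s_+,s_-]$, define
$$g(a)=C(b)+s(c(a)-b)-h(a),\qquad G_t=\sum_{k\le t}g(a_k).$$
Since $h(a)\le C(c(a))$ and $C$ is concave, $g\ge0$. We have the identity
$$\imath=nC(b)+s(\Gamma-nb)-G_n+M_n.\tag{7}$$
Multiplying by $1_A$, taking expectations and using (6), we obtain
$$p\,(L-nC(b))+\Pi\le\mathbb E[1_AM_n]+O(1),\tag{8}$$
where
$$\Pi=\mathbb E[1_AG_n]+s\,\mathbb E[1_{A^c}\Gamma]\ge0 .$$
The right side of (8) is $O(\sqrt n)$. Therefore
$$\ell_n\le nC(b)+O(\sqrt n).\tag{9}$$
This completes the proof of Theorem 3. ∎

### D. Direct Proof of Theorem 6

*1) Parts (a) and (c).* Here $s_+=s_-=s>0$. The active plan uses the feedback to cancel the fluctuations of $\imath$. With constants $K_1,K_2$ chosen below, put
$$r=\lceil K_1\ln m\rceil,\qquad w_t=\frac1{m-t+r},\qquad R_t=\sum_{k\le t}w_k\xi_k .$$
If $|R_{t-1}|\le\delta_0$, step $t$ is taken at level
$$U\big(C(b)-R_{t-1}-K_2w_t\big),$$
and $\xi_t$ is its centered increment. Otherwise the plan idles and we set $\xi_t=0$, so that $R$ stays frozen. For large $m$ we have $K_2w_t\le\delta_0$, so (2) applies.

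We have $rw_t\le1$ and $\sum_tw_t^2\le2/r$. For $0<\eta\le\frac14$, (3) therefore gives
$$\Pr\{|R_m|>\delta_0\}\le2\exp(-\eta r\delta_0+2K_0\eta^2r).$$
Choose $\eta$ small and then $K_1$ large, so that this is at most $m^{-2}$.

On the event $|R_m|\le\delta_0$, the plan never idles. Since $(m-k)w_k=1-rw_k$, we have $\sum_tR_{t-1}=\sum_t\xi_t-rR_m$. On this event, therefore,
$$\imath=mC(b)+rR_m-K_2\sum_tw_t\ge mC(b)-O(\ln m).$$

It remains to check the cost. We have
$$\mathbb ER_{t-1}=0,\qquad\mathbb ER_{t-1}^2\le K\sum_{k<t}w_k^2\le Kw_t,\qquad w_t\ge\frac1{2m}.$$
The event $|R_{t-1}|>\delta_0$ has probability at most $m^{-2}$. By Cauchy–Schwarz, $|\mathbb E[R_{t-1}1\{|R_{t-1}|\le\delta_0\}]|\le Kw_t$. By (2), the expected cost of step $t$ is at most
$$b-w_t\Big(\frac{K_2}{2s}-K-\frac{KK_2^2}{r}\Big),$$
where $K$ does not depend on $K_2$. For $K_2$ large and then $m$ large, this is at most $b_m$. The plan attains $mC(b)-O(\ln m)$.

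*2) Part (b).* The set defining $\sigma_b$ is compact. It is nonempty, because it contains $P_b$ in the randomized case and a corner letter in the deterministic case. Let $a$ be a minimizer. The function $z\mapsto\mathbb E\psi(z-\sigma_bZ)$ is strictly increasing and vanishes at $\sigma_bz_b$. Fix $z<\sigma_bz_b$ and put $k=\lceil m^{3/4}\rceil$.

In each of the first $m-k$ steps of the active plan, the seed selects $a$ with probability $b_m/b$ and idling otherwise. Write the resulting self-information as $(m-k)C(b)+M$. Then $\mathbb EM=O(1)$, and $M/\sqrt m$ converges in law to $\sigma_bZ$ with bounded second moments.

If $|M|>2\sqrt m\ln m$, the plan then idles. Otherwise it takes the last $k$ steps at level
$$U\Big(C(b)+\frac{z\sqrt m-M}{k}\Big).\tag{10}$$
By (4), $\imath\ge mC(b)+z\sqrt m-\sqrt k\ln m$ except with probability $o(1/m)$. By (2), each of the last $k$ steps has expected cost at most
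$$b+\frac{\sqrt m}{k}\big(\mathbb E\psi(z-\sigma_bZ)+o(1)\big).$$
The expectation is negative, so this is at most $b_m$ for large $m$. Now let $z\uparrow\sigma_bz_b$. ∎

### E. Converse Proof of Theorem 6

Part (c) is (9). For the other parts, put
$$p_t=\Pr(A|Y^t),\qquad\mu_t=\min(p_t,1-p_t).$$
The term $\mathbb E[1_AM_n]$ in (8) can accumulate only while $A$ is undecided. The next lemma shows that the penalty $\Pi$ absorbs it.

**Lemma 12.** *Fix $\kappa>0$. Let $J_t\in\{0,1\}$ be functions of $Y^{t-1}$ such that $g(a_t)+sc(a_t)\ge\kappa$ whenever $J_t=1$. Then*
$$\kappa\sum_t\mathbb E[J_t\mu_{t-1}]\le\Pi,\qquad\mathbb E\Big[1_A\sum_tJ_t\xi_t\Big]\le\Pi+O(1).$$

*Proof.* The first inequality follows from
$$\Pi=\sum_t\mathbb E\big[p_{t-1}g(a_t)+(1-p_{t-1})sc(a_t)\big].$$

For the second, condition on $Y^{t-1}$. Let $Q=a_tW$, and let $Q_1$ and $Q_0$ be the laws of $Y_t$ given $A$ and given $A^c$. Put
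$$I_t=p_{t-1}D(Q_1\|Q)+(1-p_{t-1})D(Q_0\|Q),$$
omitting terms of weight zero. Since $\xi_t$ is centered,
$$\mathbb E[1_A\xi_t|Y^{t-1}]=p_{t-1}\mathbb E_{Q_1}\xi_t=-(1-p_{t-1})\mathbb E_{Q_0}\xi_t .$$
For $0<\eta\le\frac14$, the variational formula for divergence and (3) give $\pm\eta\,\mathbb E_{Q_j}\xi_t\le D(Q_j\|Q)+K_0\eta^2$. Applying this to the expression with the smaller weight yields
$$\mathbb E[1_A\xi_t|Y^{t-1}]\le I_t/\eta+K_0\eta\,\mu_{t-1}.$$
By the chain rule, $\sum_t\mathbb EI_t=I(1_A;Y^n)\le\ln2$. Multiply by $J_t$, sum over $t$, and take $\eta=\min(\frac14,\kappa/K_0)$. ∎

*1) Part (a).* Suppose $g(a)+sc(a)=0$ for some action. Then $c(a)=0$ and $C(0)\ge h(a)=C(b)-sb$. This makes $C$ affine on $[0,b]$, contrary to $b>b_1$. By compactness, $g+sc\ge\kappa>0$ on $\mathcal A$. Lemma 12 with $J_t\equiv1$ and (8) give $L\le nC(b)+O(1)$. Hence $\ell_n\le nC(b)+O(\ln n)$.

*2) Part (b).* We use a standard embedding.

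**Lemma 13.** *Let $J_t$ be uniformly bounded functions of $Y^{t-1}$. One can realize $Y^n$ together with a Brownian motion $B$ for a filtration $(\mathcal F_u)$ and stopping times $0=T_0\le\dots\le T_n$, such that $Y^t$ is $\mathcal F_{T_t}$-measurable and*
$$B_{T_t}=\frac1{\sqrt n}\sum_{k\le t}J_k\xi_k,\qquad\mathbb E\max_t\Big|T_t-\frac1n\sum_{k\le t}J_k^2v(a_k)\Big|^2=O(1/n).$$

*Proof.* Skorokhod's theorem [16, Sec. 37] states that, for a centered variable $\xi$ of finite variance, there is a stopping time $T$ with $B_T\sim\xi$, $\mathbb ET=\mathbb E\xi^2$ and $\mathbb ET^2\le4\mathbb E\xi^4$. Apply it successively to the conditional laws of $J_t\xi_t/\sqrt n$. After each step, draw $Y_t$ given the increment and $Y^{t-1}$, using an independent auxiliary variable included in $\mathcal F_0$. The differences $T_t-T_{t-1}-J_t^2v(a_t)/n$ are martingale differences with second moments $O(n^{-2})$. Doob's inequality gives the bound. ∎

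Suppose that $L=nC(b)+z\sqrt n\le\ell_n-4\ln n$ for infinitely many $n$. We must show that $z\le\sigma_bz_b$. Let $f(x)=\psi(z-x)$.

Applying (7) with $s=s_+$ and with $s=s_-$ gives $\Gamma-nb\ge\sqrt n\,f(M_n/\sqrt n)$ on $A$. By (6),
$$\mathbb E[1_Af(M_n/\sqrt n)]\le o(1).\tag{11}$$

Now fix $s\in(s_+,s_-)$. Then $g(a)=0$ exactly when $c(a)=b$ and $h(a)=C(b)$. In particular, $g+sc$ has a positive minimum. By (8), $\Pi=O(\sqrt n)$. By Lemma 12, there is therefore a time $t_0\le n^{3/4}$ with $\mathbb E\mu_{t_0}=O(n^{-1/4})$. The event $A_0=\{p_{t_0}\ge\frac12\}$ satisfies
$$\Pr(A\triangle A_0)=\mathbb E\mu_{t_0}\to0,\qquad\mathbb E[1_{A_0}G_n]\le\Pi+O(n^{3/4})=o(n).$$

By compactness, for every $\omega>0$ there is a $K_\omega$ with $v\ge\sigma_b^2-\omega-K_\omega g$ on $\mathcal A$. Apply Lemma 13 with $J_t\equiv1$, and put $T'=T_{t_0}+\sigma_b^2$. The preceding bounds give
$$\mathbb ET_{t_0}\to0,\qquad\mathbb E[1_{A_0}(T'-T_n)^+]\to0 .$$
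Since $f$ is convex and Lipschitz, optional stopping yields
$$\mathbb E[1_{A_0}f(B_{T_n})]\ge\mathbb E[1_{A_0}f(B_{T_n\wedge T'})]=\mathbb E[1_{A_0}f(B_{T'})]+o(1)=p\,\mathbb Ef(\sigma_bZ)+o(1).$$
The last step uses that $B_{T'}-B_{T_{t_0}}$ is independent of $A_0$. By Cauchy–Schwarz, replacing $A_0$ by $A$ changes the left side by $o(1)$. Thus (11) gives $\mathbb E\psi(z-\sigma_bZ)\le0$, that is, $z\le\sigma_bz_b$. ∎

### F. Direct Proof of Theorem 7

*1) Part (a).* Make the plan active with probability $q'=1-\varepsilon+2m^{-\beta}$, and take $m$ steps at level $\Delta/q'=b^\star-O(m^{-\beta})$. By Lemma 9(i), the mean increment is $H^\star-O(m^{-1/2})$ for both values of $\beta$. By compactness and the variance condition, the variance of an increment tends to $\sigma^2$.

Let $\gamma>\sigma\sqrt{2\beta}$. Chernoff's bound with the expansion (3) gives
$$\Pr\Big\{\sum_t\xi_t<-\gamma\sqrt{m\ln m}\Big\}\le m^{-\beta}$$
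for large $m$. The plan therefore attains $mH^\star-\gamma\sqrt{m\ln m}-O(\sqrt m)$.

*2) Part (b).* Put $\rho=\Delta/b^\star$, so that $1-\varepsilon<\rho<1$. Make the plan active with probability $\rho$, and repeat an action $a^\star$ with $c(a^\star)=b^\star$ and $h(a^\star)=H^\star$. By the central limit theorem, or trivially if $\sigma=0$, the plan attains $mH^\star+\sigma z\sqrt m$ for large $m$ whenever $\rho\,\Phi(-z)>1-\varepsilon$. This condition is equivalent to $z<\Phi^{-1}(1-b^\star/b)$. ∎

### G. Converse Proof of Theorem 7

Take $s=0$, so that $g=H^\star-h$ and $\imath=nH^\star-G_n+M_n$. We only consider thresholds $L\ge nH^\star-O(\sqrt{n\ln n})$. Let
$$\tau=\max\{t\le n:G_t\le n^{2/3}\}.$$
This is a stopping time, since $\{\tau\ge t\}$ is determined by $Y^{t-1}$. Chebyshev's inequality gives $\Pr(A\cap\{\tau<n\})\to0$.

By compactness, for every $\omega>0$ there is a $K_\omega$ such that $c\ge b^\star-\omega-K_\omega g$ and $|v-\sigma^2|\le\omega+K_\omega g$ on $\mathcal A$. Hence, for $t\le\tau$,
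$$\sum_{k\le t}c(a_k)\ge t(b^\star-\omega)-K_\omega n^{2/3},\qquad\Big|\sum_{k\le t}v(a_k)-t\sigma^2\Big|\le t\omega+K_\omega n^{2/3}.\tag{12}$$

*1) Part (a).* If $\sigma=0$, use (9). Otherwise, suppose that $L=nH^\star-\gamma\sqrt{n\ln n}\le\ell_n-4\ln n$ for infinitely many $n$, where $0<\gamma<\sigma\sqrt{2\beta}$.

By Jensen's inequality,
$$C\big(\mathbb E[\Gamma|A]/n\big)\ge\big(L-\mathbb E[M_n|A]\big)/n=H^\star-O\big(\sqrt{\ln n/n}\big).$$
Use concavity if $s_->0$, and Lemma 9(iii) if $s_-=0$. In both cases we get $\mathbb E[\Gamma|A]\ge nb-n^{1-\beta+o(1)}$. By (6), $\mathbb E[1_{A^c}\Gamma]\le n^{1-\beta+o(1)}$.

Put $t_0=\lceil n/\ln n\rceil$. By (12), $\Gamma\ge t_0b^\star/2$ on $\{\tau\ge t_0\}$. Therefore
$$\Pr(A^c\cap\{\tau\ge t_0\})\le n^{-\beta+o(1)}.\tag{13}$$

We contradict (13) by a change of measure. Fix $\gamma'\in(\gamma,\sigma\sqrt{2\beta})$ and put $\eta=\gamma'\sigma^{-2}\sqrt{\ln n/n}$. Define $\tilde P$ by multiplying the conditional law of $Y_t$ by $e^{-\eta\xi_t}$ and normalizing, at the steps $t_0<t\le\tau$.

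Under $\tilde P$, the conditional mean of each $\xi_t$ is nonpositive, and its conditional variance is bounded. By (3) and (12), these means sum to $-(\gamma'+o(1))\sqrt{n\ln n}$ on $\{\tau=n\}$. On $\{\tau<n\}$ we have $G_n>n^{2/3}$. Chebyshev's inequality therefore gives $\tilde P(A)\to0$. Also,
$$\tilde P\{\tau\ge t_0\}=\Pr\{\tau\ge t_0\}\ge1-\varepsilon-o(1).$$

Again by (3) and (12), the conditional means under $\tilde P$ of the increments of $\ln(\tilde P/P_i)$ sum to at most $(\gamma'^2/(2\sigma^2)+o(1))\ln n$. Their conditional variances sum to $O(\ln n)$. Hence $\tilde P/P_i\le n^{\gamma'^2/(2\sigma^2)+o(1)}$ with $\tilde P$-probability tending to one. It follows that
$$\Pr(A^c\cap\{\tau\ge t_0\})\ge n^{-\gamma'^2/(2\sigma^2)-o(1)}.$$
Since $\gamma'^2/(2\sigma^2)<\beta$, this contradicts (13).

*2) Part (b).* If $\sigma=0$, then $\mathbb EM_\tau^2=o(n)$ by (12), and so $\ell_n\le nH^\star+o(\sqrt n)$. Otherwise, suppose that $L=nH^\star+\sigma z\sqrt n\le\ell_n-4\ln n$ for infinitely many $n$.

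Apply Lemma 13 with $J_t\equiv1/\sigma$. By (12), $\mathbb E|T_\tau-\tau/n|\to0$. On $A$ we have $B_{T_n}\ge z$. By continuity of $B$, for each fixed $\delta\in(0,\frac12)$,
$$\Pr\{T_\tau>1-\delta,\ B_1\ge z-\delta\}\ge1-\varepsilon-o(1).\tag{14}$$

Sum the per-symbol constraint over $t\le\lfloor\delta n/2\rfloor$ and use (12). This gives $\Pr\{\tau\ge\lfloor\delta n/2\rfloor\}\le\rho+o(1)$, and hence $\Pr\{T_\tau>\delta\}\le\rho+o(1)$. The event $\{T_\tau>\delta\}$ is independent of $B_1-B_\delta$. So (14) implies
$$1-\varepsilon\le\rho\Pr\{B_1-B_\delta\ge z-\delta-\delta^{1/4}\}+\Pr\{B_\delta>\delta^{1/4}\}.$$
Letting $\delta\to0$ gives $1-\varepsilon\le\rho\,\Phi(-z)$, that is, $z\le\Phi^{-1}(1-b^\star/b)$. ∎

## IV. Average Distortion

We now replace the per-symbol constraint by the average constraint of [5]:
$$\frac1N\sum_{i=1}^N\frac1n\sum_{t=1}^n\mathbb E[d(S_t,\hat S_t)\mid i]\le D.\tag{15}$$
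The sender can now observe part of the output before deciding whether to spend distortion. This does not change the rate, but it leads to different second-order formulas in two ranges.

One of them involves a stopping problem. Define
$$V(z,\rho)=\sup\big\{\Pr\{T=1,\ B_1\ge z\}:\ 0\le T\le1,\ \mathbb ET\le\rho\big\},$$
where $T$ ranges over the stopping times of all filtrations for which $B$ is a Brownian motion.

**Theorem 14.** *Impose (15), and assume (A1) and (A2). For deterministic codes, assume only that $H(W(\cdot|x))>0$ for some $x$. Then Theorem 3, Corollary 4 and Theorem 6(a),(b) hold unchanged, and so does Theorem 7(a) under its variance condition. Moreover:*

*(a) If $b<b_1$, then*
$$\ell_n=nC(b)+\sigma_0\sqrt{1-\frac b{b_1}}\;\frac{\varphi(\Phi^{-1}(\varepsilon))}{1-\varepsilon}\,\sqrt n+o(\sqrt n),$$
*where $\sigma_0^2=\max\{v(x):c(x)=0,\ h(x)=C(0)\}$.*

*(b) If $\Delta<b^\star<b$ and the variance condition of Theorem 7 holds, then*
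$$\ell_n=nH^\star+\sigma\zeta\sqrt n+o(\sqrt n),$$
*where $\zeta$ is the unique solution of $V(\zeta,\Delta/b^\star)=1-\varepsilon$.*

*The same results hold if the time average in (15) is constrained separately for each message.*

**Lemma 15.** *The function $V$ is continuous on $\mathbb R\times(0,1)$. For fixed $\rho\in(0,1)$, it decreases strictly in $z$, from $\rho$ to $0$.*

*Proof.* Randomizing at time zero shows that $V$ is concave in $\rho$. It is also nondecreasing in $\rho$ and uniformly Lipschitz in $z$. This gives continuity. The limits follow from $\rho\,\Phi(-z)\le V(z,\rho)\le\min(\rho,\Phi(-z))$.

Suppose that $V(z',\rho)=V(z,\rho)=\alpha>0$ with $z'<z$. Let $\nu\ge0$ be a supergradient of $V(z',\cdot)$ at $\rho$. Every stopping time $T\le1$ satisfies
$$\Pr\{T=1,B_1\ge z'\}-\nu\,\mathbb ET\le\alpha-\nu\rho .$$
Along a maximizing sequence for $V(z,\rho)$, this bound is asymptotically tight, and $\Pr\{T=1,\ z'\le B_1<z\}\to0$.

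Fix a small $\delta>0$ with $\nu\delta\le\frac14$, and let $E=\{1-\delta\le T<1,\ B_T\ge z'\}$. Replacing $T$ by $1$ on $E$ increases the left side by at least $\Pr(E)/4$. Hence $\Pr(E)\to0$.

For small $\delta$ and large $K$, the event $\{T\ge1-\delta,\ (z+z')/2\le B_{1-\delta}\le K\}$ eventually has probability at least $\alpha/2$. Given this event, $B$ stays above $z'$ on $[1-\delta,1]$ and ends below $z$ with probability bounded away from zero. On such paths, either $E$ or $\{T=1,\ z'\le B_1<z\}$ occurs. This is a contradiction. ∎

### A. Direct Proof of Theorem 14

In Lemma 10, replace the cost condition in (5) by $\sum_t\mathbb Ec(a_t)\le m\Delta$, and use any action with a random output for the preamble. The preamble and the tag cost $O(\ln n)$. This is at most $(n-m)\Delta$ if the constant in the lemma is large enough. The resulting code meets the average constraint for each message. Thus all direct parts of Section III carry over.

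*1) Part (a).* Here the encoder is deterministic. Put $\theta=b/b_1$, and let $s$ be the slope of $C$ on $[0,b_1]$. Fix $\theta'\in(\theta,1)$ and put
$$j=\lfloor(1-\theta')m\rfloor,\qquad u=\frac{bm}{m-j},\qquad k=\lceil m^{3/4}\rceil .$$
Then $u\to b/\theta'\in(0,b_1)$ and $jC(0)+(m-j)C(u)=mC(b)$.

First send, $j$ times, a letter attaining $\sigma_0$. This costs nothing and gives self-information $jC(0)+M'$. Let $E$ be an event of probability exactly $q$ on which $M'$ takes its largest values, with ties broken by the seed. By the central limit theorem and uniform integrability,
$$\frac{\mathbb E[M'|E]}{\sqrt m}\to z_0:=\sigma_0\sqrt{1-\theta'}\;\frac{\varphi(\Phi^{-1}(\varepsilon))}{1-\varepsilon}.$$

Fix $z<z_0$. Outside $E$, the plan idles. On $E$, it takes $m-j-k$ steps at level $u$. Let $M$ be the sum of $M'$ and the centered increments of these steps. The plan finishes as in (10), with $C(u)$ in place of $C(b)$.

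As before, $\imath\ge mC(b)+z\sqrt m-o(\sqrt m)$ on $E$, except with probability $o(1/m)$. Since $C$ is affine near $u$, the expected total cost given $E$ is at most
$$mb+(z-z_0+o(1))\sqrt m/s\le mb_m .$$
Let $z\uparrow z_0$ and then $\theta'\downarrow\theta$.

*2) Part (b).* If $\sigma=0$, the plan of Section III-F suffices. Otherwise let $z<\zeta$ and $\rho=\Delta/b^\star$. By Lemma 15, there is a stopping time with
$$\mathbb ET<\rho,\qquad\Pr\{T=1,B_1\ge z\}>1-\varepsilon.$$
Round $T$ up to a multiple of $1/k$. For a large fixed $k$, both inequalities persist.

Use $a^\star$ in $k$ blocks of length $\lfloor m/k\rfloor$. After each block, apply the randomized quantile transform to its centered self-information, using the seed, to obtain a variable of law exactly $\mathcal N(0,1/k)$. By the central limit theorem, the difference between this variable and the centered self-information divided by $\sigma\sqrt m$ tends to zero in probability.

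Treat these variables as the increments of $B$. After $j$ blocks, where $0\le j<k$, go idle permanently with the conditional probability that $T=j/k$, given $T\ge j/k$ and the first $j$ increments. Future Brownian increments are independent of the past, so this reproduces the joint law of $T$ and the increments up to $T$.

The expected total cost is at most $mb^\star\,\mathbb ET\le m\Delta$. The plan therefore attains $mH^\star+\sigma z\sqrt m-o(\sqrt m)$. ∎

### B. Converse Proof of Theorem 14

By (15) and Markov's inequality, at least $N^*/(n\Delta+1)$ messages of an optimal code satisfy $\mathbb E\Gamma\le n\Delta+1$. Applying Lemma 11 to this subcode gives (6) for all $L\le\ell_n-4\ln n$. The converse proofs of Section III use the distortion constraint only through (6), apart from the paragraph after (14). This proves the assertions carried over from Section II.

*1) Part (a).* Suppose that $L=nC(b)+z\sqrt n\le\ell_n-4\ln n$ for infinitely many $n$, where $z>0$. By (8), $\Pi=O(\sqrt n)$. Let
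$$\mathcal X_0=\{x:c(x)=0,\ h(x)=C(0)\},$$
and let $N_0$ be the number of steps that use a letter of $\mathcal X_0$. Outside $\mathcal X_0$, the function $g+sc$ has a positive minimum.

A letter with $g(x)=0$ has $c(x)\le b_1$. Since $\mathcal X$ is finite, it follows that $h\le C(b_1)+Kg$ on $\mathcal X$. On $A$, therefore,
$$nC(b)\le N_0C(0)+(n-N_0)C(b_1)+KG_n+M_n .$$
Equivalently, $sb_1(N_0-(1-\theta)n)\le KG_n+M_n$. Put $k=\lceil(1-\theta)n+n^{3/4}\rceil$. Markov's inequality gives $\Pr(A\cap\{N_0>k\})\to0$.

Split $M_n=M'+M''+M'''$, where

- $M'$ sums $\xi_t$ over the first $k$ uses of $\mathcal X_0$;
- $M''$ sums over the later uses of $\mathcal X_0$;
- $M'''$ sums over all other steps.

Cauchy–Schwarz gives $\mathbb E[1_AM'']=o(\sqrt n)$, and Lemma 12 gives $\mathbb E[1_AM''']\le\Pi+O(1)$. By (8), for every real $\gamma$,
$$pz\le\mathbb E[1_AM'/\sqrt n]+o(1)\le p\gamma+\mathbb E(M'/\sqrt n-\gamma)^++o(1).$$

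Embed $M'/\sqrt n=B_{T_n}$ by Lemma 13, and put $t^\star=\sigma_0^2(1-\theta)$. Then $\mathbb E(T_n-t^\star)^+\to0$. Optional stopping gives
$$\mathbb E(B_{T_n}-\gamma)^+\le\mathbb E(B_{\max(T_n,t^\star)}-\gamma)^+=\mathbb E(\sqrt{t^\star}Z-\gamma)^++o(1).$$
Choose $\gamma=\sqrt{t^\star}\,\Phi^{-1}(\varepsilon)$ and use (6). We obtain
$$z\le\gamma+\frac{\mathbb E(\sqrt{t^\star}Z-\gamma)^+}{1-\varepsilon}=\sqrt{t^\star}\;\frac{\varphi(\Phi^{-1}(\varepsilon))}{1-\varepsilon}.$$

*2) Part (b).* The case $\sigma=0$ and inequality (14) are as in Section III-G. By (6) and (12), $\mathbb E\tau/n\le\rho+o(1)$, so $\mathbb ET_\tau\le\rho+o(1)$.

Let $T=T_\tau$ if $T_\tau\le1-\delta$, and let $T=1$ otherwise. This is a stopping time with $\mathbb ET\le\rho+2\delta$ for large $n$. By (14),
$$V(z-\delta,\rho+2\delta)\ge1-\varepsilon .$$
Letting $\delta\to0$ and applying Lemma 15 gives $z\le\zeta$. ∎

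## V. Conclusion and Discussion

For the nondegenerate channels considered here, we determined the optimal rate of joint ID and sensing with noiseless feedback, for both encoders and both distortion constraints. The two error probabilities act through their sum, which enlarges the distortion margin $D-D_0$ by the factor $1/(1-\lambda_1-\lambda_2)$. A deterministic encoder can time-share even under the per-symbol constraint, because a logarithmic number of feedback symbols supplies the randomness it needs.

Sensing also changes the second-order behavior. Without it, the variance of the self-information produces a $\sqrt n$ term [3]. In the range of Theorem 6(a), the sender cancels these fluctuations by adjusting how much distortion it spends, and no code can exploit them to gain a $\sqrt n$ term.

We have not determined the coefficient of $\ln n$ in Theorem 6(a). For deterministic codes, the $\sqrt n$ coefficient in Theorem 6(c) under the per-symbol constraint remains open. So do Theorem 7 and Theorem 14(b) when the letters of maximal entropy have different variances.
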